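# An Exact Theory of Boosted Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly what a boosted ensemble of decision trees predicts when it is trained on noisy labels without early stopping. Consider trees with any fixed number $k$ of splits, $d$ independent features of which a fixed number are relevant, and $n$ examples with $n/\binom dk\to\alpha$. We prove that every ensemble of nearly maximal margin, including AdaBoost with best-edge trees and a vanishing learning rate, has an asymptotically Gaussian test score. Its mean and variance solve an explicit convex problem. This gives the exact limits of the margin, the risk, and the effects of bias, variance and diversity.

The limiting risk exceeds the Bayes risk unless the labels are pure noise. If the trees can represent the class probability, the excess vanishes as $\alpha\to0$. As $\alpha\to\infty$ it tends to a universal value, which is $\zeta^{9/4+o(1)}$ for labels flipped at a small rate $\zeta$. The main step is a structure theorem: *every* tree ensemble of the relevant norm is a function of low complexity plus an independent Gaussian term.

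## 1. Introduction

Boosted trees behave in a way that the usual account of model fit does not predict. AdaBoost keeps adding trees after it has fitted every training label, right or wrong, and its test error often stays low (Schapire et al., 1998). Mease and Wyner (2008) sharpened the puzzle. In their experiments, larger trees overfit *less* than stumps, and the exponential loss on test data explodes while the classification error does not. Wyner et al. (2017) suggested that the trees average out each other's noise, as in a random forest. This is a claim about diversity, and it calls for a quantitative answer: how much noise survives the averaging?

**Motivation:** Wood et al. (2023) identified diversity as a term in the bias-variance decomposition of an ensemble. Their decompositions say how the terms add up, but leave their values to experiment. They also single out boosting as a case still to be understood, because its surrogate loss says little about its error and its members are not meant to be accurate alone. We address both obstacles by computing the distribution of the boosted score itself.

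**Summary of our Results:** Scale the ensemble so that its smallest training margin is one. We prove that, in the limit,

$$\textbf{test score}\;=\;m^*(x)\;+\;s^*\times(\textbf{standard Gaussian}),$$

where $(m^*,s^*)$ solves a convex problem that involves no training data. The ratio $\alpha$, the number of examples per interaction available to the trees, controls the noise level $s^*$. It takes boosting from benign overfitting at $\alpha\to0$ to a universal, positive excess risk at $\alpha\to\infty$. To our knowledge, this is the first exact risk formula of this kind for boosting with decision trees in more than one dimension.

## Notation

| Symbol | Description |
|---|---|
| $(x_i,y_i)_{i\le n}$ | Independent copies of $(X,Y)\in(0,1]^d\times\{\pm1\}$ |
| $P$, $P_n$ | Population and empirical measures |
| $\eta(x)$ | $\mathbb P(Y=1\mid X=x)$ |
| $R(F)$, $R^*$ | Risk $\mathbb P(YF(X)\le0)$, and Bayes risk |
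| $\mathcal H$ | $\pm1$-valued trees with at most $k$ splits of the form $x_c\le u$ |
| $p$ | $\binom dk$ |
| $Z$, $\Phi$ | An independent standard Gaussian, and its distribution function |
| $\lVert\cdot\rVert_2$ | $L^2$ norm of a function, or Euclidean norm of a vector |
| $c$, $C$ | Positive constants independent of $n$ ($c$ also indexes features) |

A function has *order at most $k$* if it is a sum of functions of at most $k$ features each.

## 2. Problem Statement: What Does Boosting Converge To?

**What are we looking for?** A theory of boosting without early stopping should:

1. apply to decision trees, with thresholds chosen from the data;
2. give the value of the risk under label noise, rather than a bound on it; and
3. say which part of that risk is systematic and which part is noise.

**Known results for tree ensembles:** AdaBoost reaches the Bayes risk on infinite data (Breiman, 2004), and it is consistent if stopped early (Bartlett and Traskin, 2007). Neither result describes an ensemble that fits noisy labels exactly. Margin bounds (Schapire et al., 1998) do apply to such ensembles. However, noise forces the smallest margin down to order $n^{-1/2}$, where those bounds are vacuous.

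**Known results for linear weak learners:** The closest earlier work is Liang and Sur (2022). They compute the limiting margin and risk of boosting when the weak learners are the coordinates of a Gaussian vector. Chinot et al. (2022) and Stojanovic et al. (2024) give rates for sparse linear models. These analyses do not cover trees. Trees form an infinite, non-Gaussian dictionary, and many of their weighted sums are far from Gaussian.

**Our approach to the problem:** We show that the non-Gaussian part of an ensemble can always be described with a small fraction of $n$ bits. That part is too simple to fit noise. The rest behaves as in a Gaussian model, which we solve.

We work throughout in the following setting.

> **Setting.** Fix $k\ge1$, $d_0\ge1$, $\eta_0\in(0,\frac12]$ and $\alpha\in(0,\infty)$. The input $X$ is uniform on $(0,1]^d$. The function $\eta$ is a fixed measurable function of the first $d_0$ features, with $\eta_0\le\eta\le1-\eta_0$. We let $n,d\to\infty$ with $n/p\to\alpha$.

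Trees are unaffected by monotone changes of scale, so this covers all independent features with continuous distributions. We assume no smoothness of $\eta$, and we allow $d_0>k$.

## 3. A Very Short Introduction to Boosting and Margins

An *ensemble* is a finite sum $F=\sum_ja_jh_j$ with $h_j\in\mathcal H$. Its norm $\|F\|_{\mathcal H}$ is the infimum of $\sum_j|a_j|$ over such representations. It *interpolates* if $y_iF(x_i)\ge1$ for all $i$. The *maximum margin* $\gamma_n$ is given by

$$1/\gamma_n=\min\{\|F\|_{\mathcal H}:F\text{ interpolates}\}.$$

AdaBoost with learning rate $\nu\in(0,1)$ starts from $G_0=0$. In round $t$ it forms a probability vector $\omega_i\propto\exp(-y_iG_{t-1}(x_i))$ and picks any tree $h_t$ that maximises the edge $r_t=\sum_i\omega_iy_ih_t(x_i)$. It then sets $G_t=G_{t-1}+a_th_t$, with $a_t=\nu\operatorname{artanh}r_t$.

A small learning rate gives a nearly maximal margin. This is well known (Rosset et al., 2004; Telgarsky, 2013), and we use it in the following form.

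**Proposition 1 (AdaBoost nearly maximises the margin).** *Suppose $0<\gamma_n<1$. Put $V_T=\sum_{t\le T}a_t$ and $\theta_T=\min_iy_iG_T(x_i)$. Then*

$$V_T\ge\nu\gamma_nT,\qquad\theta_T\ge(1-\nu)\gamma_nV_T-\log n.$$

## 4. An Exact Theory of Boosted Trees

### 4.1 The Limiting Problem

The limit has two ingredients, one from the data and one from the trees.

**The data.** Let $\mathcal M$ be the closed subspace of $L^2$ consisting of functions of the first $d_0$ features that have order at most $k$. Define

$$L(m,s)=\mathbb E\big(1-Y(m(X)+sZ)\big)_+^2,\qquad\lambda(s)=\min_{m\in\mathcal M}\sqrt{L(m,s)}.$$

Thus $\lambda(s)$ measures how far the scores must move to interpolate, when they carry noise of size $s$.

**The trees.** For $u\in(0,1)^k$ let $\varphi_u(z)=\prod_{c=1}^k(\mathbf 1\{z_c\le u_c\}-u_c)$ on $(0,1]^k$. These functions are linearly independent. Let $B$ be the continuous centred Gaussian process with covariance $\langle\varphi_u,\varphi_{u'}\rangle$. It is the Brownian bridge for $k=1$, and the Brownian pillow in general. For a finite sum $f=\sum_ja_j\varphi_{u_j}$, put $W(f)=\sum_ja_jB(u_j)$ and $|f|=\sum_j|a_j|$. Define

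$$S_\tau=\sup_f\big[2W(f)-\|f\|_2^2-2\tau|f|\big],\qquad\mathcal E(\tau)=\mathbb E S_\tau.\tag{1}$$

The function $\mathcal E$ depends only on $k$. For stumps, it is the mean energy of a taut string held within distance $\tau$ of a Brownian bridge.

The two ingredients combine into

$$J(s)=\sup_{\tau>0}\frac{\lambda(s)-s\sqrt{\mathcal E(\tau)/\alpha}}{2\tau}.\tag{2}$$

**Proposition 2 (The limit is well defined).** *For each $s\ge0$, $L(\cdot,s)$ has a unique minimiser $m_s\in\mathcal M$, which is continuous in $s$. The function $J$ is finite and strictly convex on $(0,\infty)$, and it has a unique minimiser $s^*>0$.*

We write $m^*=m_{s^*}$ and $v^*=J(s^*)$.

### 4.2 The Test Score is Gaussian

We can now state our main result.

**Theorem 3 (Exact limit of maximum-margin tree ensembles).** *In the setting of Section 2, $\sqrt n\,\gamma_n\to1/v^*$ in probability.*

*Let $F_n$ be any data-dependent ensembles that interpolate with probability tending to one and satisfy $\gamma_n\|F_n\|_{\mathcal H}\to1$ in probability. Then, for every $t\in\mathbb R$ and all deterministic measurable functions $g_n:(0,1]^d\to[-1,1]$,*

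$$\mathbb E_X\Big[g_n(X)\Big(\mathbf 1\{F_n(X)\le t\}-\Phi\Big(\frac{t-m^*(X)}{s^*}\Big)\Big)\Big]\longrightarrow0\quad\text{in probability}.\tag{3}$$

*In particular, in probability,*

$$R(F_n)\longrightarrow R_\alpha:=\mathbb E\,\Phi\big(-Ym^*(X)/s^*\big).$$

By Proposition 1, the theorem applies to AdaBoost, with $F_n=G_T/\theta_T$, whenever

$$\nu\to0\qquad\text{and}\qquad\nu T/(n\log n)\to\infty.\tag{4}$$

We make two observations.

**The limit does not depend on the implementation.** Condition (4) puts no upper limit on the number of rounds. Ties between trees may be broken arbitrarily, and a threshold may be placed anywhere between two training points.

**There is a trade-off behind $s^*$.** An ensemble that tolerates larger fluctuations has more freedom to fit the training labels, which is the negative term in (2). But the fluctuations also disturb the training scores, which raises $\lambda(s)$. Maximising the margin balances the two.

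### 4.3 The Effects of Bias, Variance and Diversity

We use the 0/1 loss terms of James and Hastie (1997) and Wood et al. (2023). The *centroid* of a classifier is its most probable prediction over training sets, and its *variance* is its probability of disagreeing with the centroid. The *bias-effect* is the risk of the centroid minus $R^*$. The *variance-effect* is the expected risk minus the risk of the centroid. For a weighted vote, the *diversity-effect* is the expected weighted risk of the members minus the expected risk of the vote.

**Corollary 4 (Exact effects for AdaBoost).** *Under (4), with $\pi_t=a_t/V_T$, the following hold.*

1. *The limiting excess risk is*
$$R_\alpha-R^*=\mathbb E\Big[|2\eta-1|\,\Phi\big(-\operatorname{sign}(2\eta-1)\,m^*/s^*\big)\Big].$$
*It is positive unless $\eta=\frac12$ almost surely.*
2. *Both $\sum_t\pi_tR(h_t)$ and $\sum_t\pi_tP(h_t\ne\operatorname{sign}G_T)$ tend to $\frac12$ in probability. The diversity-effect tends to $\frac12-R_\alpha$.*
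3. *Suppose $m^*\ne0$ almost surely. Then the bias-effect of the vote tends to $R(m^*)-R^*$, its variance to $\mathbb E\,\Phi(-|m^*|/s^*)$, and its variance-effect to $R_\alpha-R(m^*)$.*
4. *With probability tending to one, the exponential loss of $G_T$ on test data is at least $\exp(c\nu T/n)$.*

Part 2 says that the average member is no better than chance, so all of the accuracy is diversity-effect. Yet the label-free disagreement has the same limit on every problem, so that limit cannot predict the accuracy. Part 4 proves the disconnect reported by Mease and Wyner: the surrogate loss grows exponentially with $T$ while the risk converges.

### 4.4 Summary

A tree ensemble of nearly maximal margin is a deterministic function plus Gaussian noise. Both are determined by (2), and they determine the effects of bias, variance and diversity.

## 5. Understanding Overfitting with the Limiting Problem

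We now solve (2) at its two extremes. In both results, the limit in $\alpha$ is taken after the limit in $n$.

### 5.1 Many Interactions per Example

**Theorem 5 (Benign overfitting).** *As $\alpha\to0$, we have $s^*\to0$ and $m^*\to m_0$ in $L^2$. If $\eta$ has order at most $k$, then $m_0=2\eta-1$ and $R_\alpha\to R^*$.*

This is a precise form of the self-averaging proposed by Wyner et al. (2017). The ensemble fits every noisy label, yet its rescaled test score recovers the class probability.

The theorem also suggests why larger trees can overfit less. With $n=200$ and $d=20$, the ratio $n/p$ is $10$ for stumps and about $0.18$ for three splits. This comparison is an interpretation, since Theorem 3 treats one tree size at a time.

### 5.2 Many Examples per Interaction

**Theorem 6 (A universal limit).** *As $\alpha\to\infty$, the pair $(m^*,s^*)$ converges to the unique minimiser $(m^\infty,s^\infty)$ of*

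$$\frac1s\,\mathbb E\big(1-Y(m(X)+sZ)\big)_+^2\qquad\text{over }m\in\mathcal M,\ s>0.\tag{5}$$

*Hence $R_\alpha\to R_\infty:=\mathbb E\,\Phi(-Ym^\infty/s^\infty)$.*

*Suppose also that $Y$ is a classifier $f^*\in\mathcal M$ whose label is flipped independently with probability $\zeta<\frac12$. Then $R_\infty$ depends only on $\zeta$, and*

$$R_\infty=\zeta+\zeta^{9/4+o(1)}\qquad(\zeta\to0).$$

The Brownian function has disappeared from (5), and the tree size enters only through $\mathcal M$. The result is an analogue for boosting of the formula of Cover and Hart (1967), which gives the nearest neighbour rule the limiting risk $2\zeta(1-\zeta)$. At low noise, that rule doubles the Bayes risk. Boosting multiplies it by a factor tending to one.

### 5.3 Summary

Boosting without early stopping overfits at every $\alpha$. When the trees can represent the problem, the excess risk vanishes at one extreme and approaches a universal positive value at the other.

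## 6. Discussion of Related Work

### 6.1 Gaussian comparison and universality

Like Liang and Sur (2022), we solve the Gaussian model with the comparison theorem of Gordon (1988) and its convex form (Thrampoulidis et al., 2015). Our passage to that model, by replacing examples one at a time inside a soft minimum, follows Korada and Montanari (2011) and Montanari and Saeed (2022).

Such universality arguments need the candidate predictors to be approximately Gaussian, which is false for tree ensembles. Theorem 10 removes this obstacle. It is related to the decomposition of a single polynomial into nearly Gaussian pieces by De and Servedio (2014), but it treats all ensembles at once and controls the entropy of what is removed. Its central limit ingredient combines two known theorems in the manner of Nourdin et al. (2010).

### 6.2 Taut strings and small balls

For $k=1$, the scaling in Lemma 16 corresponds to the taut string law of Lifshits and Setterqvist (2015). For larger $k$, the function $\mathcal E$ is related to small deviations of the Brownian sheet and to the discrepancy of boxes. The orders of these quantities were recently determined (Bilyk et al., 2026; Wei, 2026; Wengiel, 2026). Theorem 6 needs an exact limit of ratios, which we prove directly.

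### 6.3 Future work

**The learner.** We assume a best-edge tree in each round and a vanishing learning rate. Greedily grown trees with $k\ge2$, and the learning rate one, need not nearly maximise the margin. They are not covered.

**The data.** We assume independent features and finitely many relevant ones. We do not prove that (5) also holds for fixed $d$, or that $R_\alpha$ is monotone in $\alpha$.

## 7. Conclusion

We have computed the limiting margin, score distribution and risk of boosted trees of every fixed size. The trees cancel almost all of each other's fluctuations. What remains is a Gaussian term of size $s^*$, fixed by a convex trade-off and governed by the number of examples per available interaction.

## Appendix A. Standard Tools

Besides Hoeffding's and McDiarmid's inequalities, we use the following results.

**(T1) Maurey's lemma** (Pisier, 1981). Let $\mathcal A$ be a finite set of vectors of norm at most $\sigma$ in a Hilbert space. Every point of its convex hull is within $\sigma/\sqrt N$ of an average of $N$ elements of $\mathcal A$. There are at most $(e(1+|\mathcal A|/N))^N$ such averages.

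**(T2) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $\Theta$ be a finite subset of a Euclidean unit ball, and put $\|r\|_\Theta=\max_{\theta\in\Theta}|\langle\theta,r\rangle|$. A set of diameter $\varrho$ can be split into at most $\exp(C\varrho^2\delta^{-2}\log(2|\Theta|))$ sets of $\|\cdot\|_\Theta$-diameter at most $\delta$.

**(T3) Invariance principle** (Mossel et al., 2010). Fix $k$ and $M$. Take independent uniform variables on $M$ points, and an orthonormal basis of the mean-zero functions of each. Let $r$ be a homogeneous polynomial of degree $k$ in these functions, with each monomial using each variable at most once. Then $\|r\|_4\le C\|r\|_2$. Along a sequence with bounded variance and maximal influence tending to zero, replacing the basis functions by independent standard Gaussians changes $\mathbb Ee^{ir}$ by $o(1)$. The influence of a variable is the sum of the squared coefficients of the monomials that use it.

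**(T4) Fourth moment theorem** (Nualart and Peccati, 2005). Let $k\ge2$. Elements of the $k$th Wiener chaos, with symmetric kernels $T_n$ and variances tending to $\sigma^2$, converge in law to $N(0,\sigma^2)$ if the contractions $T_n\otimes_jT_n$ tend to zero in norm for $1\le j<k$.

**(T5) Gaussian comparison** (Gordon, 1988; Thrampoulidis et al., 2015). Let $\mathcal C\subset\mathbb R^D$ be compact and $\mathcal S\subset\mathbb R^n$ be closed, both nonempty. Let $\mathbf G\in\mathbb R^{n\times D}$, $\mathbf Z\in\mathbb R^n$ and $W\in\mathbb R^D$ have independent standard Gaussian entries. Put

$$A=\min_{r\in\mathcal C}\operatorname{dist}(\mathbf Gr,\mathcal S),\qquad A'=\min_{r\in\mathcal C}\big(\operatorname{dist}(\|r\|_2\mathbf Z,\mathcal S)-\langle W,r\rangle\big)_+.$$

Then $\mathbb P(A<t)\le2\mathbb P(A'\le t)$. If both sets are convex, then also $\mathbb P(A>t)\le2\mathbb P(A'\ge t)$. This is the min-max theorem applied to $\min_{r\in\mathcal C,z\in\mathcal S}\max_{\|a\|_2\le1}\langle a,\mathbf Gr-z\rangle$.

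**(T6) Gaussian concentration** (Ledoux and Talagrand, 1991). Let $U$ be the supremum of countably many jointly Gaussian variables with variances at most $\sigma^2$ and arbitrary means. If $\mathbb P(U\le0)\ge\Phi(-a)$ with $a\ge0$, then $\mathbb P(U>\sigma(a+t))\le\Phi(-t)$ for $t\ge0$. If $U$ is almost surely finite, then $\mathbb P(|U-\mathbb EU|>t)\le2e^{-t^2/2\sigma^2}$.

**(T7) Small balls and entropy**, used only for Theorem 6. For $j\ge1$ and $\delta<\frac12$, the Brownian sheet on $[0,1]^j$ has supremum norm at most $\delta$ with probability at least $\exp(-C\delta^{-2}\log^{2j-1}(1/\delta))$ (Dunker et al., 1999). Distribution functions on $[0,1]^j$ have $L^2$ metric entropy at most $C\delta^{-1}\log^{j-1/2}(1/\delta)$ at scale $\delta$ (Blei et al., 2007). By centring each coordinate, the same bounds hold for the pillow and for $\{f:|f|\le1\}$ in dimension $j$.

## Appendix B. Proofs for Sections 3 and 4

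### B.1 Proof of Proposition 1

Averaging over the members of a maximum-margin ensemble shows that $r_t\ge\gamma_n$. Hence $V_T\ge\nu\gamma_nT$.

Put $b=\operatorname{artanh}r_t$. Round $t$ multiplies $\sum_ie^{-y_iG(x_i)}$ by $\cosh a_t-r_t\sinh a_t=\cosh((1-\nu)b)/\cosh b$. Since $\tanh$ is concave on $[0,\infty)$, the negative logarithm of this factor is

$$\int_{(1-\nu)b}^b\tanh x\,dx\ \ge\ a_t\tanh((1-\nu)b)\ \ge\ (1-\nu)\gamma_na_t.$$

Therefore $e^{-\theta_T}\le n\exp(-(1-\nu)\gamma_nV_T)$. ∎

### B.2 The limiting problem

**Lemma 7.** *The function $\mathcal E$ is finite, convex and non-increasing on $(0,\infty)$. It tends to infinity as $\tau\to0$, and $\log\mathcal E(\tau)\sim-4^k\tau^2/2$ as $\tau\to\infty$. Moreover,*

$$\mathcal E(\tau)\le C\big(1-\log\mathbb P(\sup|B|\le\tau)\big).\tag{6}$$

*Proof.* By continuity, (1) may be restricted to rational coefficients and thresholds. Optimising over the scale of $f$ gives

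$$\sqrt{S_\tau}=\sup_{f\ne0}\frac{(W(f)-\tau|f|)_+}{\|f\|_2}.\tag{7}$$

This vanishes when $\sup|B|\le\tau$, an event of positive probability. So (T6) gives (6) and shows that $S_\tau$ has all moments. Convexity and monotonicity follow from (1). As $\tau\to0$, (7) increases to infinity because the $\varphi_u$ span an infinite-dimensional space.

The largest variance of $B$ is $4^{-k}$, attained at the centre $u_0$. For $\tau\ge1$,

$$4^k(B(u_0)-\tau)_+^2\le S_\tau\le S_1\mathbf 1\{\sup|B|>\tau\}.$$

Hölder's inequality and (T6) now give the stated decay. ∎

From here on, write

$$e(\tau)=\sqrt{\mathcal E(\tau)/\alpha},\qquad w_v(s)=\inf_{\tau>0}\,[2\tau v+se(\tau)].$$

The function $w_v$ is continuous and non-decreasing on $[0,\infty)$, with $w_v(0)=0$.

*Proof of Proposition 2.* For every $x$,

$$t\mapsto\eta(x)(1-t)_+^2+(1-\eta(x))(1+t)_+^2-\eta_0t^2\quad\text{is convex}.\tag{8}$$

So $L(\cdot,s)$ is strongly convex, and $m_s$ exists and is unique. It is continuous in $s$ by strong convexity, because $\sqrt L$ is 1-Lipschitz in $s$.

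By (8) and Jensen's inequality, $L(m,s)\ge L(m,s')+\eta_0(s^2-s'^2)$ for $s\ge s'\ge0$. Also $L(m,0)\ge2\eta_0$. Hence $\lambda$ is strictly increasing and $\lambda(s)^2\ge\eta_0(2+s^2)$.

The function $\sqrt L$ is jointly convex, so $\lambda$ is convex. Suppose it were affine between distinct $s,s'>0$. Equality in Minkowski's inequality would give a constant $\kappa>0$ with

$$(1-Y(m_s+sZ))_+=\kappa\,(1-Y(m_{s'}+s'Z))_+\quad\text{almost surely}.$$

Letting $YZ\to-\infty$ gives $s=\kappa s'$, and $1-ym_s=\kappa(1-ym_{s'})$ for both labels $y$. Adding the two equations gives $\kappa=1$, a contradiction. So $\lambda$ is strictly convex.

By Lemma 7, the supremum in (2) is positive and attained for each $s>0$. Hence $J$ is strictly convex. Taking $\tau$ small shows that $J(s)\to\infty$ as $s\to0$. Taking $\tau$ with $e(\tau)<\sqrt{\eta_0}$ shows the same as $s\to\infty$. ∎

We record three consequences, with $J(0)=\infty$:

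$$\lambda(s)\le w_v(s)\iff J(s)\le v,\qquad w_{v^*}(s^*)=\lambda(s^*),\qquad w_v(s^*)>\lambda(s^*)\ \text{ for }v>v^*.\tag{9}$$

The last holds because the infimum defining $w_v(s^*)$ is attained at a positive $\tau$.

### B.3 The Gaussian part of a tree ensemble

Fix an integer $M\ge2$. Let $\mathcal V$ be the span of the functions $\varphi_u(x_A)$, where $A$ is a set of $k$ features and $u\in\{1/M,\dots,(M-1)/M\}^k$. These functions form a basis, so $\dim\mathcal V=O(n)$. Blocks with different $A$ are orthogonal.

For $r\in\mathcal V$, let $|r|$ be the $\ell^1$ norm of its coefficients. Let $W$ be a standard Gaussian vector in $\mathcal V$, independent of the data, and write $W(r)=\langle W,r\rangle$. On each block, this is an independent copy of the $W$ in (1), restricted to the grid.

Expand a tree in products of the functions $\mathbf 1\{x_c\le u\}-u$ over distinct features. Its part of degree $k$ is either zero or $\pm2\varphi_u(x_A)$. Indeed, only a leaf at depth $k$ can contribute, and a tree has either no such leaves or a single pair of siblings.

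**Lemma 8.** *There are finite subsets $\Theta=\Theta_n$ of the unit ball of $\mathcal V$, with $\log|\Theta|=o(n)$, that have the following property. If $r_n\in\mathcal V$ is bounded in $L^2$ and $\|r_n\|_\Theta\to0$, then $\mathbb Ee^{ir_n(X)}-e^{-\|r_n\|_2^2/2}\to0$.*

*Proof.* For each feature, choose an orthonormal basis of the mean-zero functions that are constant on the $M$ bins. Then $r$ is represented by a symmetric $k$-tensor $T$ on the index set $I=[d]\times[M-1]$, with $\|r\|_2^2=k!\,\|T\|_2^2$.

Consider two kinds of seminorm of $T$. The first is the Euclidean norm of the slice whose first index belongs to a given feature. The second is the operator norm of $T$ as an $I^j\times I^{k-j}$ matrix, for $1\le j<k$. By the usual nets of spheres, each is at most twice a maximum over $\exp(Cd^{k-1})$ linear functionals of norm at most one. Let $\Theta$ consist of all these functionals. Then $\log|\Theta|\le C(d^{k-1}+\log d)=o(n)$.

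If $\|r_n\|_\Theta\to0$, all slices tend to zero, and so do all influences. By (T3) we may pass to Gaussian variables. This finishes the case $k=1$. For $k\ge2$, each contraction has norm at most $\|T\|_2$ times one of the operator norms. So (T4) applies along every subsequence on which $\|r_n\|_2$ converges. ∎

Put $\delta_n=(\log(2|\Theta|)/n)^{1/4}$, which tends to zero. Fix functions $g_n$ as in Theorem 3. For a function $m$, let

$$\xi_m=(g_n(X),Y,m(X))\in\Omega:=[-1,1]\times\{\pm1\}\times[-\infty,\infty].$$

**Definition 9 (Gaussian family).** A *Gaussian family* is a deterministic sequence of finite collections $\mathfrak F_n$ of pairs $(m,\mathcal C)$, where $m$ has order at most $k$ and $\mathcal C\subset\mathcal V$. We require constants $C,\varrho$ such that $|\mathcal C|\le e^{Cn}$ and $\|r\|_2\le\varrho$ for all $r\in\mathcal C$. We also require that, for every $j$ and every bounded continuous $\Gamma$ on $\Omega\times\mathbb R^j$,

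$$\mathbb E\,\Gamma(\xi_m,r_1(X),\dots,r_j(X))-\mathbb E\,\Gamma(\xi_m,W(r_1),\dots,W(r_j))\to0,\tag{10}$$

uniformly over $(m,\mathcal C)\in\mathfrak F_n$ and $r_1,\dots,r_j\in\mathcal C$.

**Theorem 10 (Structure of tree ensembles).** *For all $v,\varepsilon>0$ there are $M$ and a Gaussian family, with $|\mathfrak F_n|\le e^{\varepsilon n}$ for large $n$, such that the following hold.*

*(a) With probability tending to one, every $F$ with $\|F\|_{\mathcal H}<v\sqrt n$ admits $(m,\mathcal C)\in\mathfrak F_n$ and $r\in\mathcal C$ with $(P+P_n)|F-m-r|\le\varepsilon$.*

*(b) For each $s\ge0$, uniformly over $\mathfrak F_n$,*

$$\mathbb E\max\{W(r):r\in\mathcal C,\ \|r\|_2\le s\}\le\sqrt n\,(w_v(s)+o(1)).$$

*Proof.* Put $V=v\sqrt n$ and $Q=P+P_n$. Since $\mathcal H=-\mathcal H$, we can write $F=V\,\mathbb E_hh$ for a finitely supported random tree $h$.

**Step 1: fine thresholds are cheap to describe.** Let $h^{(l)}$ be $h$ with its thresholds rounded down to multiples of $2^{-l}$, and put $l_1=\lfloor\frac23\log_2n\rfloor$. By Chernoff's bound, with probability tending to one, every dyadic interval of length $2^{-l_1}$ in every feature contains at most $2n2^{-l_1}$ examples. We work on this event. For $l\le l_1$, the tree $h^{(l)}$ then differs from $h$, and from $h^{(l+1)}$, on a set of $Q$-measure at most $3k2^{-l}$. Write

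$$F=V\mathbb E_hh^{(l_0)}+\sum_{l_0\le l<l_1}V\mathbb E_h\big(h^{(l+1)}-h^{(l)}\big)+V\mathbb E_h\big(h-h^{(l_1)}\big).$$

The last term has $L^1(Q)$ norm $O(n^{-1/6})$.

At level $l$ there are at most $Cn2^{kl}$ possible differences. Apply (T1) in $L^2(Q)$ with $N=\lceil n2^{-l/2}\rceil$. The error is at most $C2^{-l/4}$, and the approximant lies in a deterministic set of size at most $\exp(Cnl2^{-l/2})$. These constants do not depend on $l_0$. Choose $l_0$ so that the middle sum is approximated within $\varepsilon/4$ in $L^1(Q)$ by one of at most $e^{\varepsilon n/4}$ functions. Put $M=2^{l_0}$.

By (T1) again, the first term is within $\varepsilon/4$ in $L^1(Q)$ of $V$ times an average of $N=\lceil Cn/\varepsilon^2\rceil$ rounded trees. The part $t$ of degree $k$ of this approximant lies in a deterministic set $\mathcal T\subset\{t\in\mathcal V:|t|\le2V\}$ of size $e^{O(n)}$. Its part of lower degree has $O(d^{k-1})$ coefficients. Each is $O(V)$ and is an integer multiple of $V/(NM^k)$, so there are $e^{o(n)}$ possibilities.

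**Step 2: split $\mathcal T$ into cells with Gaussian differences.** Apply (T1) to the signed basis of $\mathcal V$ with $N=\lceil\kappa n\rceil$, for a small constant $\kappa$. This splits $\mathcal T$ into at most $e^{\varepsilon n/4}$ sets of diameter at most $\varrho=4v/\sqrt\kappa$. By (T2), each of these splits into $e^{o(n)}$ cells of $\|\cdot\|_\Theta$-diameter at most $\delta_n$.

Choose a point $t_0$ in each cell. Every $t$ in that cell satisfies

$$t-t_0\in\mathcal G:=\{r\in\mathcal V:\|r\|_2\le\varrho,\ \|r\|_\Theta\le\delta_n\}.$$

Let $m'$ be the sum of $t_0$, the part of lower degree, and the approximant of the middle sum. Then $F$ is within $\varepsilon/2+o(1)$ of $m'+(t-t_0)$. There are at most $e^{\varepsilon n/2+o(n)}$ choices of $m'$ and the cell.

**Step 3: remove the dependence on $m'$.** Let $\chi_1,\chi_2,\dots$ be dense in the unit ball of $C(\Omega)$, and fix an integer $q\ge1$. Write $\Pi_U$ for orthogonal projection onto a subspace $U\subset\mathcal V$. We claim that, for $n\ge n_0(q)$, every $m'$ admits a subspace $U$ of dimension at most $5q^3$ such that

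$$\Big|\mathbb E\Big[\chi_a(\xi_{m'})\,e^{iu(X)}\big(e^{ir(X)}-e^{-\|r\|_2^2/2}\big)\Big]\Big|\le\frac1q\tag{11}$$

for all $a\le q$, all $u\in U$ with $\|u\|_2\le q$, and all $r\in\Pi_{U^\perp}(q\mathcal G)$.

Start with $U=\{0\}$. Whenever a triple $(a_j,u_j,r_j)$ violates (11), add $r_j$ to $U$. A violation forces $\|r_j\|_2\ge1/(2q)$, and the $r_j$ are orthogonal. So the projections have bounded coefficients in this basis. By induction, $\|r_j\|_\Theta$ and $\|u_j\|_\Theta$ are at most $C(q)\delta_n$ during the first $5q^3$ steps.

Put $\Delta_j=e^{iu_j}(e^{ir_j}-e^{-\|r_j\|_2^2/2})$, so that $|\Delta_j|\le2$. For $j>j'$, the vector $r_j$ is orthogonal to $u_j$, $u_{j'}$ and $r_{j'}$. Expanding the product and applying Lemma 8 gives $\mathbb E\Delta_j\overline{\Delta_{j'}}=o(1)$, uniformly in all choices.

If $5q^3$ steps occurred, then $N=5q^2$ of them would use the same $\chi_a$. Multiply their $\Delta_j$ by suitable phases and add. Cauchy-Schwarz gives $N/q\le\sqrt{4N+o(1)}$, which is false for large $n$. This proves the claim.

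Now let $q\to\infty$ so slowly that $n\ge n_0(q)$ and $5q^3\le\log n$. For each $m'$ and its cell, let $u$ range over an $n^{-2}$-net of the ball of radius $\varrho$ in $U$. This net has size $e^{o(n)}$. Define $\mathfrak F_n$ to consist of the pairs

$$m=m'+u,\qquad\mathcal C=\{\Pi_{U^\perp}(t-t_0):t\text{ in the cell}\}.$$

On $\mathcal V$, the supremum norm is at most $C\sqrt n$ times the $L^2$ norm. So (a) holds.

To check (10), take any sequence of pairs and of elements $r_1,\dots,r_j$. Pass to a subsequence on which the Gram matrix of the $r_i$ and the joint law of $(\xi_{m'},u,r_1,\dots,r_j)$ converge. Apply (11) to multiples of $u$ and linear combinations of the $r_i$. It shows that the limit of $(r_1,\dots,r_j)$ is centred Gaussian with the limiting Gram matrix, and is independent of the limit of $(\xi_{m'},u)$. Since $\xi_m$ is a continuous function of $(\xi_{m'},u)$, (10) follows.

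**Step 4: the Gaussian width.** Fix $\tau>0$. Let $z$ be the projection of $W$ onto the polytope

$$\{z\in\mathcal V:|\langle z,\varphi\rangle|\le\tau\text{ for every basis vector }\varphi\}.$$

Its support function is $\tau|\cdot|$. The projection acts on each block separately, and (7) bounds the distance moved in each block. Hence $\mathbb E\|W-z\|_2^2\le p\,\mathcal E(\tau)$.

The blocks of $z$ are independent and symmetric, with second moments at most $M^k$. So $\mathbb Ez=0$ and $\mathbb E\|\Pi_Uz\|_2^2\le M^k\dim U$. For $r=\Pi_{U^\perp}(t-t_0)$ with $\|r\|_2\le s$,

$$W(r)=\langle W-z,r\rangle+\langle z,r\rangle\le s\|W-z\|_2+2\tau V-\langle z,t_0\rangle+\varrho\|\Pi_Uz\|_2.$$

Take expectations and optimise over $\tau$ to obtain (b). ∎

### B.4 Passing to a Gaussian model

Let $W_1,\dots,W_n$ be independent copies of $W$.

**Lemma 11.** *Take a Gaussian family and a continuous function $\ell\ge0$ such that $e^{-\ell}$ has limits at $\pm\infty$. Suppose that $\ell(Y(m(X)+r(X)))$ and $\ell(Y(m(X)+W(r)))$ have uniformly bounded second moments. Then*

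$$\mathbb E\min_{r\in\mathcal C'}\frac1n\sum_i\ell\big(y_i(m(x_i)+r(x_i))\big)-\mathbb E\min_{r\in\mathcal C'}\frac1n\sum_i\ell\big(y_i(m(x_i)+W_i(r))\big)\to0,$$

*uniformly over $(m,\mathcal C)\in\mathfrak F_n$ and nonempty deterministic sets $\mathcal C'\subset\mathcal C$.*

*Proof.* Fix $\beta>0$. Replace each minimum by $-\frac1{\beta n}\log\sum_r\exp(-\beta\sum_i\ell_i(r))$, where $\ell_i(r)$ is the $i$th summand. The error is at most $C/\beta$.

Now replace $r(x_i)$ by $W_i(r)$ for one $i$ at a time. Each replacement changes the expectation by $\mathbb E[\log\Xi-\log\Xi']/(\beta n)$, where

$$\Xi=\sum_r\pi(r)\exp\big(-\beta\ell(y_i(m(x_i)+r(x_i)))\big),$$

and $\Xi'$ is the same sum with $W_i(r)$. The probability vector $\pi$ is independent of $(x_i,y_i,W_i)$, so we may condition on it.

Both variables lie in $(0,1]$. Expanding powers and using (10) gives $\mathbb E\Xi^j-\mathbb E\Xi'^j\to0$ for each $j$, uniformly in $\pi$. By polynomial approximation, the same holds for the continuous function $\min(-\log x,K)$ in place of $x^j$. By Jensen's inequality, $-\log\Xi$ and $-\log\Xi'$ have second moments at most $C\beta^2$. Truncation at $K$ therefore costs at most $C\beta^2/K$.

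Sum over $i$. Then let $n$, $K$ and $\beta$ tend to infinity, in that order. ∎

### B.5 A constraint on every interpolating ensemble

Write $H_b(t)=\min\{(1-t)_+,b\}$.

**Proposition 12.** *Fix $v>0$, $K\ge1$, $\varepsilon\in(0,\frac14)$, and a bounded Lipschitz function $\psi$ with limits at $\pm\infty$. With probability tending to one, every interpolating $F$ with $\|F\|_{\mathcal H}<v\sqrt n$ admits a function $m$ of order at most $k$ and a number $s\ge0$ such that, with $b=K(1+s)$,*

$$\|H_b(Y(m+sZ))\|_2\le w_v(s)+3b\sqrt\varepsilon,\tag{12}$$

$$\big|\mathbb E\,g_n(X)\big[\psi(F(X))-\psi(m(X)+sZ)\big]\big|\le(1+\operatorname{Lip}\psi)\,\varepsilon.\tag{13}$$

*Proof.* Apply Theorem 10 with $\varepsilon^2$ in place of $\varepsilon$. Fix a pair $(m,\mathcal C)$. Let $\mathcal C'$ be the set of $r\in\mathcal C$ for which (12) fails with $s=\|r\|_2$, and suppose it is nonempty. All estimates below are uniform over the pairs. Define

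$$\mathcal S=\Big\{z\in\mathbb R^n:\frac1n\sum_iH_1\big(y_i(m(x_i)+z_i)\big)\le4\varepsilon\Big\}.$$

The function $H_b$ is 1-Lipschitz, and $H_b^2\le b^2H_1$. Therefore

$$\frac{\operatorname{dist}(s\mathbf Z,\mathcal S)}{\sqrt n}\ge\Big(\frac1n\sum_iH_b\big(y_i(m(x_i)+sZ_i)\big)^2\Big)^{1/2}-2b\sqrt\varepsilon.$$

The first term on the right is $\|H_b(Y(m+sZ))\|_2+o_P(1)$, uniformly for $s\le\varrho$. This follows from Chebyshev's inequality on a finite grid and Lipschitz continuity in $s$. Likewise, Theorem 10(b) and (T6) on a finite grid give $W(r)\le\sqrt n(w_v(\|r\|_2)+o_P(1))$ simultaneously for all $r\in\mathcal C$.

Apply (T5) to $\mathcal C'$ and $\mathcal S$, conditionally on the data, where $\mathbf G$ has rows $W_i$. We have just shown that $A'\ge\sqrt{\varepsilon n}/2$ with probability tending to one. Hence $A>0$ with probability tending to one. So the Gaussian minimum in Lemma 11, with $\ell=H_1$, has expectation at least $4\varepsilon-o(1)$.

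By Lemma 11, $\min_{r\in\mathcal C'}P_nH_1(y(m+r))$ has expectation at least $3\varepsilon$ for large $n$. By McDiarmid's inequality, it is at most $\varepsilon$ with probability at most $e^{-8\varepsilon^2n}$. There are at most $e^{\varepsilon^2n}$ pairs. So, with probability tending to one, this minimum exceeds $\varepsilon$ for every pair.

Given an interpolating $F$, take $m$ and $r$ from Theorem 10(a). Then $P_nH_1(y(m+r))\le\varepsilon^2$, so $r\notin\mathcal C'$. This is (12) with $s=\|r\|_2$. Inequality (13) follows from Theorem 10(a) and (10). ∎

**Lemma 13 (Stability).** *Let $m_j$ have order at most $k$, in any finite number of features. Let $K_j\to\infty$, $s_j\ge0$, $b_j=K_j(1+s_j)$ and $v_j\to\bar v\in(0,v^*]$. Suppose that*

$$\|H_{b_j}(Y(m_j+s_jZ))\|_2\le w_{v_j}(s_j)+o(1+s_j).$$

*Then $\bar v=v^*$, $s_j\to s^*$, and $m_j\to m^*$ in probability.*

*Proof.* On the event $\{Ym_j\le0,\ YZ\le-1\}$, which has probability at least $\eta_0\Phi(-1)$, the variable on the left is at least $s_j$. The right side is at most $2\tau v_j+s_je(\tau)+o(1+s_j)$. Taking $\tau$ large shows that $s_j$ is bounded. It suffices to argue along an arbitrary subsequence, so assume $s_j\to s$.

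Let $\bar m_j$ be $m_j$ clipped to $[-b_j/2,b_j/2]$. Given $X$, the event $\{Ym_j\le0,\ YZ\le0\}$ has probability at least $\eta_0/2$, and on it the variable on the left is at least $|\bar m_j|$. So $\bar m_j$ is bounded in $L^2$, and $\mathbb P(\bar m_j\ne m_j)\to0$.

When $s_j|Z|\le b_j/2-1$, we have $(1-Y(\bar m_j+s_jZ))_+\le H_{b_j}(Y(m_j+s_jZ))$. The complementary event contributes $o(1)$ by the Gaussian tail bound. Thus

$$\limsup_jL(\bar m_j,s)\le w_{\bar v}(s)^2.\tag{14}$$

Pass to a further subsequence on which $\mathbb E[\bar m_j\mid X_1,\dots,X_{d_0}]$ converges weakly in $L^2$ to some $m$. We claim that $m\in\mathcal M$. For a set $A$ of $k+1$ of the first $d_0$ features, consider

$$\sum_{A'\subset A}(-1)^{|A'|}\bar m_j(X^{A'}),$$

where $X^{A'}$ takes the features in $A'$ from one independent copy of $X$. With $m_j$ in place of $\bar m_j$, this sum is zero. So it vanishes with probability tending to one. Being bounded in $L^2$, it tends to zero in $L^1$.

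Taking conditional expectations and the weak limit gives $\prod_{c\in A}(I-\mathbb E_c)m=0$, where $\mathbb E_c$ integrates out feature $c$. Hence the ANOVA decomposition of $m$ has no component on more than $k$ features, which proves the claim.

By (8),

$$L(\bar m_j,s)\ge L(m,s)+\langle\nabla_mL(m,s),\bar m_j-m\rangle+\eta_0\|\bar m_j-m\|_2^2.$$

The gradient depends only on the first $d_0$ features, so the middle term tends to zero. With (14), this gives

$$\lambda(s)^2\le L(m,s)+\eta_0\limsup_j\|\bar m_j-m\|_2^2\le w_{\bar v}(s)^2.$$

By (9), $J(s)\le\bar v\le v^*$. Hence $s=s^*$ and $\bar v=v^*$, and the two ends of the last display are equal. Therefore $m=m^*$ and $\bar m_j\to m^*$ in $L^2$. ∎

### B.6 Constructing an interpolating ensemble

We first show that spare features can repair a small residual exactly.

**Lemma 14 (Repair).** *Fix $\kappa\in(0,1)$ and a set of $\lceil\kappa d\rceil$ features. For large $n$ and any deterministic $\rho\in\mathbb R^n$, there is almost surely an ensemble $F$, built from these features alone, with $F(x_i)=\rho_i$ for all $i$. It satisfies $\mathbb E\|F\|_{\mathcal H}\le C_\kappa\|\rho\|_2$.*

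*Proof.* Take disjoint groups of $d_j=\lfloor\kappa d/(2j^2)\rfloor$ of these features, for $1\le j\le\lceil\log_2n\rceil$. Choose an integer $M_j\le C_\kappa j^2$ such that $D_j=\binom{d_j}k(M_j-1)^k\ge4n$. Using $M_j$ equal bins, and summing over $k$-subsets $A$ of group $j$, define

$$\mathcal K_j(x,x')=\sum_A\prod_{c\in A}\big(M_j\mathbf 1\{x_c,x'_c\text{ share a bin}\}-1\big).$$

For every $x$, we have $\mathcal K_j(x,x)=\mathbb E\mathcal K_j(x,X)^2=D_j$ and $\mathbb E\mathcal K_j(x,X)=0$. Starting from $\rho^0=\rho$, set

$$F_j=D_j^{-1}\sum_i\rho_i^{j-1}\mathcal K_j(x_i,\cdot),\qquad\rho_i^j=\rho_i^{j-1}-F_j(x_i).$$

The vector $\rho^{j-1}$ is independent of group $j$. Conditionally on it, $\mathbb E\|\rho^j\|_2^2\le(n/D_j)\|\rho^{j-1}\|_2^2$. So $\mathbb E\|\rho^j\|_2\le2^{-j}\|\rho\|_2$.

The component $f_A$ of $F_j$ is constant on $M_j^k$ boxes, and the indicator of a box has norm at most $2^k$. Hence $\|f_A\|_{\mathcal H}\le(2M_j)^k\|f_A\|_2$. Conditionally on $\rho^{j-1}$, we also have $\mathbb E\|f_A\|_2^2=(M_j-1)^k\|\rho^{j-1}\|_2^2/D_j^2$. Summing over $A$ gives

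$$\mathbb E\|F_j\|_{\mathcal H}\le(2M_j)^k\,2^{1-j}\|\rho\|_2,$$

which is summable in $j$.

The final residual has expected $\ell^1$ norm at most $\|\rho\|_2$. Fit it with indicators of short intervals in one feature, each containing a single example. Each such indicator has norm at most one. ∎

**Proposition 15.** *We have $1/(\sqrt n\gamma_n)\le v^*+o_P(1)$.*

*Proof.* Fix $v>v^*$. Reserve the last $\lceil\kappa d\rceil$ features. Let $p'$ count the $k$-subsets that avoid both these and the first $d_0$ features. Then $n/p'\to\alpha'=\alpha(1-\kappa)^{-k}$. By (9), we can choose $\kappa$ so small that

$$\inf_{\tau>0}\Big[2\tau v\sqrt{\alpha'}+s^*\sqrt{\mathcal E(\tau)}\Big]>\sqrt{\alpha'}\,\lambda(s^*).\tag{15}$$

**Step 1: one block.** Consider random functions $f=f(B)$ that take finitely many values, each a finite sum of $\varphi_u$ with rational $u$. Maximise $\mathbb EW(f)$ subject to

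$$\mathbb E\|f\|_2^2\le s^{*2},\qquad\mathbb E|f|\le2v\sqrt{\alpha'}.$$

This is a convex problem, its value is finite by (7), and $f=0$ is strictly feasible. By Lagrange duality, the value equals

$$\tfrac12\mu s^{*2}+2\tau v\sqrt{\alpha'}+\sup_f\mathbb E\big[W(f)-\tfrac12\mu\|f\|_2^2-\tau|f|\big]$$

for some $\mu,\tau\ge0$. By monotone convergence, the supremum can be taken inside the expectation. It is infinite if $\mu\tau=0$, and otherwise equals $\mathcal E(\tau)/(2\mu)$. So the value is at least the left side of (15).

We can therefore choose $f$ with both constraints strict and $\mathbb EW(f)>\sqrt{\alpha'}\lambda(s^*)$. Replacing $f(B)$ by $(f(B)-f(-B))/2$ preserves these properties and makes $f$ symmetric. Let $M$ be a common denominator of its thresholds. Finite ensembles on the first $d_0$ features are dense in $\mathcal M$, so we can fix one, $m$, with

$$\sqrt{L(m,s^*)}<\mathbb EW(f)/\sqrt{\alpha'}.\tag{16}$$

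**Step 2: the Gaussian model.** Let $\mathcal C$ be the compact convex set of $r\in\mathcal V$ that are supported on the $p'$ blocks and satisfy

$$\|r\|_2\le s^*,\qquad\|r\|_{\mathcal H}\le v\sqrt n,\qquad\|r\|_\Theta\le\delta_n.$$

Realise $W$ through independent pillows $B_A$, and put $r=p'^{-1/2}\sum_Af(B_A)(x_A)$. We check that $r\in\mathcal C$ with probability tending to one.

The first condition follows from the law of large numbers. For the third, Hoeffding's inequality and a union bound give $\|r\|_\Theta=O_P(\delta_n^2)$. For the second, use the identity

$$\mathbf 1\{z\le u\}-u=(1-u)\mathbf 1\{z\le u\}-u\mathbf 1\{z>u\}.$$

It expresses $\varphi_u$ as a convex combination of signed indicators of orthants. Each such indicator is $(h+1)/2$ for some $h\in\mathcal H$. So $\varphi_u$ is an ensemble of norm at most $\frac12$, plus a constant of size at most $\frac12$. In $r$, the constants add up to $O_P(1)$, because the blocks are independent and symmetric. Thus $\|r\|_{\mathcal H}\le|r|/2+O_P(1)$, while $|r|/\sqrt n\to\mathbb E|f|/\sqrt{\alpha'}<2v$.

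Let $\mathcal S=\{z:y_i(m(x_i)+z_i)\ge1\text{ for all }i\}$, which is convex. By the law of large numbers and the monotonicity of $L$ in $s$,

$$\frac{\operatorname{dist}(\|r\|_2\mathbf Z,\mathcal S)}{\sqrt n}\le\sqrt{L(m,s^*)}+o_P(1),\qquad\frac{W(r)}{\sqrt n}\to\frac{\mathbb EW(f)}{\sqrt{\alpha'}}.$$

By (16), the quantity $A'$ in (T5) is zero with probability tending to one. Hence $A\le1$ with probability tending to one.

**Step 3: back to trees.** Fix $\delta\in(0,1)$. Take a $\delta$-net $\mathcal C_\delta\subset\mathcal C$ of size $e^{O(n)}$ that contains zero. The operator norm of $\mathbf G$ is at most $C\sqrt n$ with probability tending to one. So the Gaussian minimum over $\mathcal C_\delta$ in Lemma 11, with $\ell(t)=(1-t)_+^2$, is at most $C\delta^2$ with probability tending to one. It is always bounded, as $r=0$ shows. Its expectation is therefore at most $C\delta^2+o(1)$, where $C$ does not depend on $\delta$.

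The elements of $\mathcal C$ are independent of $(Y,m(X))$. By Lemma 8, the single pair $(m,\mathcal C_\delta)$ is a Gaussian family for $g_n=0$. The moment condition of Lemma 11 holds by (T3). So there is a data-dependent $\hat r\in\mathcal C_\delta$ whose residual

$$\rho_i=y_i\big(1-y_i(m+\hat r)(x_i)\big)_+$$

satisfies $\mathbb E\|\rho\|_2\le C\delta\sqrt n$ for large $n$.

This residual is independent of the reserved features. Lemma 14 gives $F'$ with $F'(x_i)=\rho_i$ and $\mathbb E\|F'\|_{\mathcal H}\le C\delta\sqrt n$. Then $m+\hat r+F'$ interpolates, so

$$1/\gamma_n\le\|m\|_{\mathcal H}+v\sqrt n+\|F'\|_{\mathcal H}.$$

Apply Markov's inequality, let $\delta\to0$, and then let $v\to v^*$. ∎

### B.7 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Suppose that, for some $\bar v<v^*$, the event $1/\gamma_n\le\bar v\sqrt n$ has probability bounded away from zero along a subsequence. For each $j\ge2$, apply Proposition 12 with $v=\bar v+1/j$, $K=j$ and $\varepsilon=j^{-4}$. For a large $n$ in the subsequence, some sample satisfies both this event and the conclusion of the proposition. This produces pairs $(m_j,s_j)$ that contradict Lemma 13. Together with Proposition 15, we obtain $\sqrt n\gamma_n\to1/v^*$.

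Consequently $\|F_n\|_{\mathcal H}/\sqrt n\to v^*$. Suppose that

$$\big|\mathbb E_{X,Z}\,g_n(X)\big[\psi(F_n(X))-\psi(m^*(X)+s^*Z)\big]\big|$$

exceeds a positive constant with probability bounded away from zero along a subsequence. Repeat the selection above with $\bar v=v^*$. Lemma 13 gives $m_j\to m^*$ and $s_j\to s^*$, which contradicts (13). So this quantity tends to zero in probability.

The law of $m^*(X)+s^*Z$ has no atoms. We may therefore approximate $\mathbf 1\{\cdot\le t\}$ from above and below by Lipschitz ramps, using $g_n=1$ to control the gap. This gives (3). Taking $g_n=\eta$ and $g_n=1-\eta$ gives the risk. ∎

*Proof of Corollary 4.* Part 1 follows by conditioning on $X$ in the formula for $R_\alpha$.

The two quantities in part 2 equal $\frac12(1-P[YG_T]/V_T)$ and $\frac12(1-P|G_T|/V_T)$, with ties in the vote broken arbitrarily. Since $\theta_T/V_T\le\gamma_n$, we have $|G_T|/V_T\le\min(1,\gamma_n|F_n|)$. This tends to zero in mean, by (3) and because $\gamma_n\to0$.

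For part 3, take expectations in (3) with $t=0$. Choose $g_n(x)$ to be the sign of $\mathbb P(F_n(x)\le0)-\Phi(-m^*(x)/s^*)$. Then this difference tends to zero in $L^1(P)$. So the centroid converges in measure to $\operatorname{sign}m^*$, and the three limits follow.

For part 4, $P(YF_n\le-1)$ has a positive limit. Also $G_T=\theta_TF_n$, and $\theta_T\ge\nu\gamma_n^2T/2$ with probability tending to one. ∎

## Appendix C. Proofs for Section 5

By Lemma 7, we can choose $\tau_\alpha$ with $\mathcal E(\tau_\alpha)=\alpha$. Then

$$2\tau_\alpha J(s)=\sup_{x>0}\frac1x\Big(\lambda(s)-s\sqrt{\mathcal E(x\tau_\alpha)/\mathcal E(\tau_\alpha)}\Big).\tag{17}$$

### C.1 Proof of Theorem 5

As $\alpha\to0$, we have $\tau_\alpha\to\infty$. By Lemma 7, the ratio in (17) tends to infinity for $x<1$ and to zero for $x>1$. It is monotone in $x$, so (17) tends to $\lambda(s)$ for every $s>0$. These functions of $s$ are convex and their limit is strictly increasing. Hence $s^*\to0$, and $m^*\to m_0$ by Proposition 2.

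The pointwise minimiser of $\eta(1-t)_+^2+(1-\eta)(1+t)_+^2$ is $2\eta-1$. If this function lies in $\mathcal M$, it is $m_0$. Corollary 4(1) and bounded convergence then give $R_\alpha\to R^*$. ∎

### C.2 Proof of Theorem 6

**Lemma 16.** *For every $k\ge1$ and $x>0$, we have $\mathcal E(x\tau)/\mathcal E(\tau)\to x^{-2}$ as $\tau\to0$.*

*Proof.* **Step 1: rough bounds.** Put $\Lambda=\log(1/\tau)$. For small $\tau$,

$$c\tau^{-2}\Lambda^{2k-2}\le\mathcal E(\tau)\le C\tau^{-2}\Lambda^{2k-1}.\tag{18}$$

The upper bound follows from (6) and (T7).

For the lower bound, consider the orthonormal functions $\prod_c\sqrt2\cos(\pi j_cz_c)$ with all $j_c\ge1$ and $\prod_cj_c\le N$. There are at least $cN\log^{k-1}N$ of them. Any $f$ in their span satisfies

$$f=(-1)^k\int\varphi_u\,\partial_1\cdots\partial_kf(u)\,du,\qquad\|\partial_1\cdots\partial_kf\|_1\le\pi^kN\|f\|_2.$$

Approximating the integral by Riemann sums in (7) gives $\sqrt{\mathcal E(\tau)}\ge c\sqrt{N\log^{k-1}N}-\pi^k\tau N$. Take $N$ to be a small multiple of $\tau^{-2}\Lambda^{k-1}$.

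**Step 2: cutting into strips.** Cut the first coordinate into $M$ equal strips, and let $\Pi$ average that coordinate over each strip. The function $\varphi_u-\Pi\varphi_u$ is supported on the strip containing $u$, and is the analogue of $\varphi_u$ for that strip. The function $\Pi\varphi_u$ is a convex combination of the two $\varphi_{u'}$ obtained by moving $u_1$ to the faces of the strip, with $\varphi_{u'}=0$ on the outer faces.

Thus $f=\Pi f+\sum_{i=1}^Mf_i$ is an orthogonal decomposition. We have $|\Pi f|\le|f|$, and the $\ell^1$ norms of the $f_i$ within their strips add up to at most $|f|$.

Let $S_\tau^\Pi$ be (1) restricted to thresholds on the interior faces. On those faces, $B$ is a fixed linear image of $M-1$ independent pillows of dimension $k-1$. The proof of (6), together with (T7) and (18), gives

$$\mathbb ES^\Pi_{\delta\tau}=o(\mathcal E(\tau))\qquad\text{for each fixed }\delta>0.\tag{19}$$

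For $k=1$ this is immediate, since the left side is at most $M-1$.

By scaling, the problem (1) on one strip with penalty $\tau/\sqrt M$ has mean $\mathcal E(\tau)$. Splitting the penalty between the strips and $\Pi f$ therefore gives

$$\mathcal E\big((1+\delta)\tau/\sqrt M\big)\le(M+o(1))\,\mathcal E(\tau).\tag{20}$$

In particular, $\mathcal E(\tau/2)\le C\mathcal E(\tau)$ for small $\tau$.

**Step 3: gluing strips.** Write $E=\mathcal E(\tau)$, and fix $\delta\in(0,1)$. By (7) and (T6), with probability tending to one, $S_\tau=(1+o(1))E$ and $S_{\tau/2}\le CE$. Any $f$ with a non-negative objective in (1) satisfies $\tau|f|\le S_{\tau/2}$ and $\|f\|_2\le2\sqrt{S_\tau}$. So we may restrict attention to $|f|\le CE/\tau$ and $\|f\|_2\le C\sqrt E$.

The traces of such an $f$ at $z_1=0$ and $z_1=1$ are sums of the same form in dimension $k-1$, with $\ell^1$ norms at most $|f|$. Split the functions $f$ into classes within which each trace varies by at most $\delta\sqrt E$ in $L^2$. By (T7), the logarithm of the number of classes is $O(\sqrt E\,\tau^{-1}\Lambda^{k-3/2})$ for $k\ge2$. For $k=1$ it is $O(\Lambda)$. In both cases it is $o(E)$, by (18).

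The supremum of the objective over one class is sub-Gaussian about its mean, with variance proxy $CE$. A union bound shows that some deterministic class has expected supremum at least $(1-o(1))E$.

Place an isometrically rescaled copy of this class on each odd strip, and its mirror image on each even strip. Choose a nearly optimal $f_i$ on each strip. Let $f$ be the function on the whole cube with the same thresholds and coefficients, so that $f=\sum_if_i+\Pi f$.

Neighbouring traces nearly agree, so the jumps of $\sum_if_i$ across the faces have norm at most $C_M\delta\sqrt E$. The function $f$ has no jump there. Since $\Pi f$ is constant in $z_1$ on each strip and has mean zero in $z_1$, it follows that $\|\Pi f\|_2\le C_M\delta\sqrt E$. Also $|\Pi f|\le C_ME/\tau$, and

$$|W(\Pi f)|\le\delta\tau|\Pi f|+\|\Pi f\|_2\sqrt{S^\Pi_{\delta\tau}}.$$

By (19), the expectation of this is at most $C_M\delta E$ for small $\tau$.

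The objective of $f$ with penalty $\tau/\sqrt M$ is the sum of the $M$ strip objectives, plus $2W(\Pi f)-\|\Pi f\|_2^2$. Taking expectations and letting $\delta\to0$ gives

$$\mathcal E(\tau/\sqrt M)\ge(M-o(1))\,\mathcal E(\tau).\tag{21}$$

**Step 4: conclusion.** For any positive integers $M,M'$, (20) and (21) give

$$\mathcal E\big((1+\delta)\tau\sqrt{M'/M}\big)\le(M/M'+o(1))\,\mathcal E(\tau).$$

By monotonicity, $\limsup\mathcal E(x\tau)/\mathcal E(\tau)\le x^{-2}$ for every $x>0$. Applying this to $1/x$ gives the matching lower limit. ∎

*Proof of Theorem 6.* As $\alpha\to\infty$, we have $\tau_\alpha\to0$. By monotonicity, the convergence in Lemma 16 is locally uniform. In (17), small $x$ give negative values, and large $x$ give at most $\lambda(s)/x$. Hence

$$2\tau_\alpha J(s)\longrightarrow\sup_{x>0}\frac{\lambda(s)-s/x}{x}=\frac{\lambda(s)^2}{4s}.$$

This limit is strictly convex, for the same reason as $J$, and it tends to infinity at both ends of $(0,\infty)$. So $s^*$ converges to its minimiser. The first claim follows from the continuity of $m_s$.

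Now take flipped labels. For each $s$, the pointwise minimiser of the loss is a non-negative multiple of $f^*$, so it lies in $\mathcal M$. Write it as $\mu sf^*$, and put $a=1/s$ and $\Psi(x)=\mathbb E(x+Z)_+^2$. Then (5) becomes

$$\min_{a>0,\ \mu\ge0}\frac{(1-\zeta)\Psi(a-\mu)+\zeta\Psi(a+\mu)}a,\qquad R_\infty=\zeta+(1-2\zeta)\Phi(-\mu).$$

This depends only on $\zeta$.

Put $b=\sqrt{2\log(1/\zeta)}$ and $t=\mu-a$. We have $\Psi(-b)\le\zeta$ and $x_+^2\le\Psi(x)\le1+x^2$. The choice $t=b$, $a=b/2$ shows that the minimum is at most $(8+o(1))\zeta b$.

The objective is at least $\zeta a$, so the minimiser has $a=O(b)$. Then $\Psi(-t)=O(\zeta b^2)$, which forces $t\ge(1-o(1))b$. Finally, the objective is at least

$$\zeta\,\frac{(2a+t)^2}a=\zeta\Big(8t+\frac{(2a-t)^2}a\Big).$$

Hence $t\sim b$ and $a\sim b/2$, so $\mu\sim3b/2$. This gives $\Phi(-\mu)=\zeta^{9/4+o(1)}$. ∎
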